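\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\Ex#1{\mathbb E\left\{#1\right\}}
\def\dd{\,\mathrm d}
\def\ii{\mathrm i}
\def\cW{\mathcal W}
\def\tcW{\widetilde{\mathcal W}}
\def\cD{\mathcal D}
\def\ccS{\mathscr S}
\def\br#1{\langle #1\rangle}

\begin{document}
\title{Exact error orders for the wavelet analysis\\ of deformed stationary signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a stationary random signal is time warped and amplitude modulated, its wavelet transform is close to a shifted and weighted copy of the original transform. Meynard and Torr\'esani bounded the error of this approximation under a moment condition on the spectrum, by a fractional power of the curvature of the warping. We determine the worst-case mean square error up to constant factors, for every spectrum, every scale and every speed of deformation, whenever the wavelet and its first two derivatives decay suitably. No moment condition is needed, the root mean square error is at most linear in the curvature, and no approximation based on local values of the deformation has a better order. We also find the exact constant at fine scales, the optimal exponent when only the wavelet itself is assumed to decay, and the exact order for deformations of any H\"older regularity.
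\end{abstract}

\begin{IEEEkeywords}
Nonstationary signals, time warping, wavelet analysis, approximation error, lower bounds
\end{IEEEkeywords}

\section{Introduction}

Many sounds behave like a stationary noise played with a varying gain and on a varying clock. An engine changing speed, a gust of wind and a source passing a listener are familiar cases. They may be modeled as $Y_t=a(t)\sqrt{\gamma'(t)}\,X_{\gamma(t)}$, with $X$ stationary. Several methods for recovering $a$ and $\gamma$ start from the same observation: near each instant, the warping acts on the wavelet transform almost as a shift in scale.

Clerc and Mallat~\cite{CM} expressed this observation as a transport equation valid at fine scales. Omer and Torr\'esani~\cite[Thm.~2]{OT} gave a nonasymptotic bound on the mean square error, and Meynard and Torr\'esani~\cite[Thm.~1]{MT} extended it to amplitude modulation as the basis of their JEFAS algorithm. Later work~\cite{MT2,PM} still refers to these bounds. They require a spectral moment of order larger than $1/2$, and they control the root mean square error by $\|\gamma''\|_\infty^\rho$ with $\rho<1$. We know of no earlier lower bound.

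Related estimates exist in other settings. For modulated sinusoids, Daubechies, Lu and Wu~\cite{DLW} bound the error by absolute moments of the wavelet, and Lilly and Olhede~\cite{LO} expand the transform to all orders. Battagliola~\cite{Ba} studies the local linearization of a deformed covariance. Mallat~\cite{Ma} bounds the commutator of a wavelet transform with a diffeomorphism, and Nicola and Trapasso~\cite{NT} extend his estimate to H\"older deformations. We borrow from~\cite{Ma} the idea of letting the deformation act on the wavelet rather than on the signal.

In this paper, we replace the bound of~\cite{MT} by a two-sided estimate. If $a$ and $\gamma'$ are $L$-Lipschitz, the worst-case mean square error at time scale $h$ is comparable to
\[
\sup_{\xi\in\RR}\Big(\frac{L}{L+1/h+|\xi|}\Big)^2\ccS_h(\xi),
\]
where $\ccS_h(\xi)$ is the average of the spectrum over the band of width $1/h$ centered at $\xi$. The constants depend neither on the spectrum nor on $h$ and $L$. The result asks for decay of two derivatives of the wavelet, which holds for all the wavelets of~\cite{MT} to which the bound of that paper applies. We treat separately the case where nothing is assumed on derivatives. There we raise the exponent $\rho=(\beta-1)/(\beta+2)$, where $\beta$ is the decay rate of the wavelet, to its limit $\min\{1,(\beta-1)/2\}$.

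Section~\ref{se:not} fixes the notations. Section~\ref{se:main} states the results, including an extension to deformations of arbitrary regularity, and Section~\ref{se:ex} works out examples. The proofs are collected in the supplementary material that follows the conclusions.

\section{Notations and background}
\label{se:not}

\subsection{Stationary signals and averaged spectrum}
Throughout, $X$ is a real, zero-mean, mean square continuous and weakly stationary process, with variance $\sigma_X^2$ and spectral measure $\eta_X$. A density $\ccS_X$ need not exist. With $\hat f(\xi)=\int f(t)e^{-2\ii\pi\xi t}\dd t$ and $\langle X,f\rangle=\int X_t\overline{f(t)}\dd t$, we have
\begin{equation}
\label{fo:spec}
\Ex{|\langle X,f\rangle|^2}=\int|\hat f|^2\dd\eta_X\le\sigma_X^2\|f\|_1^2,\qquad f\in L^1(\RR).
\end{equation}
The averaged spectrum and the spectral moments are
\[
\ccS_h(\xi)=h\,\eta_X\big([\xi-\tfrac1{2h},\xi+\tfrac1{2h}]\big),\qquad
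M_r=\Big(\int|\xi|^{2r}\dd\eta_X(\xi)\Big)^{1/2}.
\]

\subsection{Classes of deformations}
A regularity $\alpha>0$ is always written $\alpha=n+\theta$, with $n\ge0$ an integer and $0<\theta\le1$. Let $[f]_\theta=\sup_{t\neq t'}|f(t)-f(t')|/|t-t'|^\theta$. We say that $f\in C^n(\RR)$ has \emph{rate} $L$ if
\[
\|f^{(i)}\|_\infty\le L^i\quad(1\le i\le n),\qquad [f^{(n)}]_\theta\le L^\alpha .
\]
Fix $0<c_a<1<C_a$ and $0<c_\gamma<1<C_\gamma$. The class $\cD_\alpha=\cD_\alpha(L_a,L_\gamma)$ consists of the pairs $(a,\gamma)$ such that $c_a\le a\le C_a$, $c_\gamma\le\gamma'\le C_\gamma$, $a$ has rate $L_a$ and $\gamma'$ has rate $L_\gamma$. We put $L=\max(L_a,L_\gamma)$ and suppose $L>0$. For $\alpha=1$ the rate conditions read $\|a'\|_\infty\le L_a$ and $\|\gamma''\|_\infty\le L_\gamma$, as in~\cite{MT}.

\subsection{Wavelet transform}
Fix $q>1$, and write $h=q^s$ everywhere. The transform of $X$ with window $f\in L^1(\RR)$ is
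\[
\cW^f_X(s,\tau)=\langle X,f_{s\tau}\rangle,\qquad f_{s\tau}(t)=h^{-1/2}f\big((t-\tau)/h\big).
\]
The superscript is omitted when $f$ is the analysis wavelet $\psi$. Let $\br t=1+|t|$. A nonzero $\psi\in C^\infty(\RR)$ is called \emph{$\alpha$-regular} if, for some $\beta>\alpha+1$,
\begin{equation}
\label{fo:reg}
|\psi^{(j)}(t)|\le C\br t^{-\beta-\min(j,\,n+1)},\qquad 0\le j\le 2n+2 .
\end{equation}
Thus $1$-regularity means that $\psi=O(\br t^{-\beta})$ and $\psi',\psi''=O(\br t^{-\beta-1})$ for some $\beta>2$.

\begin{remark}
Nonzero Schwartz functions, among them the sharp wavelet $\psi_\sharp$ used in~\cite{MT}, are $\alpha$-regular for all $\alpha$. The other wavelets of~\cite{MT} are given by $\hat\psi_k(\xi)=\xi^ke^{-c\xi^2}\mathbf 1_{\xi>0}$. Integration by parts gives $\psi_k^{(j)}=O(\br t^{-k-1-j})$, so $\psi_k$ is $\alpha$-regular for $k>\alpha$. For $\alpha=1$ this leaves out only $\psi_1$, which decays like $t^{-2}$ and is not covered by~\cite[Thm.~1]{MT} either.
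\end{remark}

Positive constants $c,C$ may depend on $\alpha,\beta,\psi,c_a,C_a,c_\gamma,C_\gamma$. They never depend on $X,s,\tau,L_a,L_\gamma$. We write $A\asymp B$ for $cB\le A\le CB$.

\section{Exact order of the approximation error}
\label{se:main}

\subsection{Model and tangent approximation}
Let $Y_t=a(t)\sqrt{\gamma'(t)}X_{\gamma(t)}$. Freezing $a$ and $\gamma'$ at time $\tau$ leads to the tangent approximation and its error,
\[
\tcW_Y(s,\tau)=a(\tau)\,\cW_X\big(s+\log_q\gamma'(\tau),\gamma(\tau)\big),\qquad \varepsilon=\cW_Y-\tcW_Y .
\]
Theorem~1 of~\cite{MT} assumes that
\begin{equation}
\label{fo:decay}
|\psi(t)|\le 1/(1+|t|^\beta)
\end{equation}
with $\beta>2$, and that $M_\rho<\infty$ for $\rho=(\beta-1)/(\beta+2)$. Its conclusion is
\begin{equation}
\label{fo:old}
\Ex{|\varepsilon(s,\tau)|^2}\le C_a^2q^{3s}\big(K_1\|\gamma''\|_\infty+K_2q^{(2\rho-1)s}\|\gamma''\|_\infty^\rho+K_3\|a'\|_\infty\big)^2,
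\end{equation}
where $K_1,K_3$ are proportional to $\sigma_X$ and $K_2$ to $M_\rho$.

We compare $\tcW_Y$ with all approximations that use the same kind of information. A \emph{local rule} assigns to each pair $(a,\gamma)$ a random variable, which may depend on $X$ in any way, and assigns the same variable to two pairs that agree near $\tau$.

\begin{theorem}
\label{th:main}
Let $\psi$ be $1$-regular. For all $X$, $s$, $\tau$, $L_a$ and $L_\gamma$,
\begin{equation}
\label{fo:main}
\sup_{(a,\gamma)\in\cD_1}\Ex{|\varepsilon(s,\tau)|^2}\ \asymp\ \sup_{\xi\in\RR}\Big(\frac{L}{L+1/h+|\xi|}\Big)^2\ccS_h(\xi).
\end{equation}
The lower bound persists if the deformations are required to be $C^\infty$ and $\tcW_Y(s,\tau)$ is replaced by any local rule.
\end{theorem}

The upper bound combines an exact formula for $\cW_Y$ with a large sieve inequality. The lower bound uses deformations that oscillate at the frequency of the worst band.

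\begin{remark}
Since $\ccS_h\le h\sigma_X^2$, Theorem~\ref{th:main} gives
\begin{equation}
\label{fo:free}
\Ex{|\varepsilon(s,\tau)|^2}\le C\sigma_X^2q^{3s}\big(\|a'\|_\infty+\|\gamma''\|_\infty\big)^2 .
\end{equation}
The moment condition and the middle term of~\eqref{fo:old} have disappeared. Formula~\eqref{fo:main} can be much smaller than~\eqref{fo:free}, because it involves the power of a single band and not the total power.
\end{remark}

\begin{remark}
\label{rem:inf}
Formula~\eqref{fo:main} extends to generalized processes of infinite variance, with variances read as the integral in~\eqref{fo:spec}. Indeed, restrict $\eta_X$ to $[-R,R]$ and let $R\to\infty$; both sides converge monotonically. For white noise of unit density, the worst-case error is of order $\min(1,hL)^2$.
\end{remark}

The constant in~\eqref{fo:free} can be made explicit, and at fine scales it can be found exactly. Let $\Psi(v)=\int_v^\infty\psi$ for $v>0$ and $\Psi(v)=-\int_{-\infty}^v\psi$ for $v<0$, and set
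\[
\kappa_\psi=\max_{\vartheta\in\RR}\int\big|\mathrm{Re}\big(e^{\ii\vartheta}\Psi(v)\big)\big|\dd v .
\]

\begin{proposition}
\label{pr:const}
(i) If $\psi\in C^1\cap L^1$ and $t\psi,\,t^2\psi'\in L^1$, then on $\cD_1$
\[
\Ex{|\varepsilon(s,\tau)|^2}\le\sigma_X^2q^{3s}\Big(\sqrt{C_\gamma}\,\|t\psi\|_1L_a+\frac{C_a}{\sqrt{c_\gamma}}\big(\|t\psi\|_1+\tfrac12\|t^2\psi'\|_1\big)L_\gamma\Big)^2 .
\]
(ii) Let $\psi$ be $1$-regular. Taking the supremum over the pairs of $\cD_1$ normalized by $a(\tau)=\gamma'(\tau)=1$,
\[
\lim_{s\to-\infty}q^{-3s}\sup\Ex{|\varepsilon(s,\tau)|^2}=\sigma_X^2\kappa_\psi^2\,(L_a+L_\gamma/2)^2 .
\]
\end{proposition}

Part (i) is an elementary kernel estimate of the type used in~\cite{Ma}, and is recorded for its constants.

\subsection{Wavelets with decay only}
We now assume only~\eqref{fo:decay}, and allow any $\beta>1$. Let $\mathcal E_\beta$ be the supremum of $\Ex{|\varepsilon(s,\tau)|^2}$ over $\cD_1$ and over all smooth test functions $\psi$, analytic or not, that satisfy~\eqref{fo:decay}. Put
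\[
B(h)=\sup_{\xi\in\RR}\ \min\big(1,\,hL+h^2L_\gamma|\xi|\big)\sqrt{\ccS_h(\xi)},\qquad B_j=2^{j(1/2-\beta)}B(2^jh).
\]

\begin{theorem}
\label{th:decay}
Let $\beta>1$. For all $X$, $s$, $\tau$, $L_a$ and $L_\gamma$,
\[
c\,\sup_{j\ge0}B_j\ \le\ \mathcal E_\beta^{1/2}\ \le\ C\sum_{j\ge0}B_j .
\]
If $\beta>3$, then $\mathcal E_\beta\asymp B(h)^2$. If $1<\beta\le3$, the two bounds differ by a factor of at most $C\ln(2+1/(hL))$.
\end{theorem}

In terms of spectral moments, the corresponding statement is the following.

\begin{proposition}
\label{pr:mom}
Let $\beta>2$, $r_*=\min\{1,(\beta-1)/2\}$ and $0\le r\le r_*$, with $r<1$ if $\beta=3$. If $M_r<\infty$, then
\[
\mathcal E_\beta\le q^{3s}\Big(\frac{\beta\sigma_X}{\beta-2}\Big(\sqrt{C_\gamma}L_a+\frac{C_aL_\gamma}{2\sqrt{c_\gamma}}\Big)+C_a\sqrt{C_\gamma}\,K_{r,\beta}M_r\,q^{(2r-1)s}L_\gamma^r\Big)^2,
\]
where
\[
K_{r,\beta}=\sup_{x>0}\,x^{-r}\!\int\frac{\min(2,\pi xt^2)}{1+|t|^\beta}\dd t<\infty .
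\]
For $r>r_*$, no bound of this form holds, whatever the constants.
\end{proposition}

\begin{remark}
The choice $r=\rho$ gives back~\eqref{fo:old}, up to the value of $K_2$. One always has $r_*>\rho$; for $\beta=4$, the exponent goes from $1/2$ to $1$. The case $r=1$, $\beta>3$ is the random analogue of the estimate in~\cite{DLW}.

Theorem~\ref{th:decay} also shows that~\eqref{fo:free} cannot hold uniformly under~\eqref{fo:decay} alone. For a pure tone of frequency $1/(h^2L_\gamma)$, it gives $\mathcal E_\beta\ge c\,h\sigma_X^2$, however small $L_\gamma$ is.
\end{remark}

\subsection{Extension: deformations of arbitrary regularity}
Fix $\tau$, let $\lambda=\gamma'(\tau)$, and define
\begin{gather*}
\Gamma(x)=\gamma^{-1}\big(\gamma(\tau)+\lambda x\big)-\tau,\qquad Q(x)=\int_0^1\Gamma'(ux)\dd u=\frac{\Gamma(x)}x,\\
P(x)=a\big(\tau+\Gamma(x)\big)\sqrt{\Gamma'(x)},\qquad H(x,v)=P(x)\,\psi\big(vQ(x)\big).
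\end{gather*}
The substitution $t=\tau+\Gamma(hv)$ in the integral defining $\cW_Y$ gives the exact formula
\begin{equation}
\label{fo:exact}
\cW_Y(s,\tau)=\cW_X^{f}\big(s+\log_q\lambda,\gamma(\tau)\big),\qquad f(v)=H(hv,v).
\end{equation}
For $(a,\gamma)\in\cD_\alpha$, let $\tcW_Y^{(n)}$ be obtained by replacing $f$ in~\eqref{fo:exact} with
\[
f_n(v)=\sum_{j=0}^n\frac{(hv)^j}{j!}\,\partial_x^jH(0,v)
\]
if $hL\le1$, and with $f_0=a(\tau)\psi$ if $hL>1$. This is a local rule. For $\alpha\le1$ it is the tangent approximation. The first correction, with derivatives of $a$ and $\gamma$ taken at $\tau$, is
\[
f_1(v)-f_0(v)=h\Big(a'-\frac{a\gamma''}{2\gamma'}\Big)v\psi(v)-h\,\frac{a\gamma''}{2\gamma'}\,v^2\psi'(v).
\]

\begin{theorem}
\label{th:holder}
Let $\alpha>0$ and let $\psi$ be $\alpha$-regular. For $j\ge0$, put
\[
\nu_j=2^j(L+1/h),\qquad e_j=(L/\nu_j)^{2\alpha}\sup_{|\xi|\le\nu_j}\ccS_h(\xi).
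\]
Then, for all $X$, $s$, $\tau$, $L_a$ and $L_\gamma$,
\[
\sup_{(a,\gamma)\in\cD_\alpha}\Ex{\big|\cW_Y(s,\tau)-\tcW_Y^{(n)}(s,\tau)\big|^2}\ \asymp\
\begin{cases}\sup_je_j&\text{if $\alpha$ is an integer,}\\[1mm] \sum_je_j&\text{otherwise.}\end{cases}
\]
The lower bound persists if the deformations are required to be $C^\infty$ and $\tcW_Y^{(n)}(s,\tau)$ is replaced by any local rule.
\end{theorem}

\begin{remark}
In both cases the error is at most $C\sigma_X^2h(hL)^{2\alpha}$. For $\alpha<1$ this covers warpings that have no second derivative. The two cases do differ: if $\ccS_X(\xi)=|\xi|^{2\alpha}\mathbf 1_{|\xi|\le\nu_J}$, the sum exceeds the supremum by a factor of order $J$.
\end{remark}

\section{Examples}
\label{se:ex}

\subsection{Power-law noise}
Let $\ccS_X(\xi)=\br\xi^{-p}$ with $p>0$, using Remark~\ref{rem:inf} when $p\le1$, and let $h\le\min(1/2,1/L)$. The supremum over $\xi$ in~\eqref{fo:main} is reached at $0$. The worst-case error is therefore of order
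\[
L^2h^{2+p}\quad(p<1),\qquad L^2h^3\ln(1/h)\quad(p=1),\qquad L^2h^3\quad(p>1),
\]
with constants that also depend on $p$. In comparison, \eqref{fo:old} needs $1/2<2\rho<p-1$, so it does not apply when $p\le3/2$. For $3/2<p\le2$, it gives only $L^{2\rho}h^{1+4\rho}$ with $\rho<1/2$.

Now take $\psi=\psi_\sharp$ and $p>1$. By~\eqref{fo:spec}, the variance of $\tcW_Y$ is of order $h^p$. So the worst-case \emph{relative} error of the tangent approximation tends to zero at fine scales if and only if $p<3$. On $\cD_\alpha$, Theorem~\ref{th:holder} moves the threshold to $p<2\alpha+1$, and no local rule moves it further.

\subsection{Harmonic sound}
Let $X$ have $K$ uncorrelated partials of unit variance at frequencies $\xi_0,2\xi_0,\dots,K\xi_0$, and suppose $h\xi_0\ge2$. Each band of width $1/h$ holds at most one spectral line, so~\eqref{fo:main} is of order $hL^2/(L+\xi_0)^2$. This does not depend on $K$ and decreases with the pitch. The bound~\eqref{fo:old} grows like $K^{1+2\rho}\xi_0^{2\rho}$.

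\subsection{An analytic wavelet with slowly decaying derivatives}
The extra power of decay asked of $\psi'$ and $\psi''$ in Theorem~\ref{th:main} cannot simply be dropped. Let $2<\beta<3$, and let $\phi$ be the convolution of $\br t^{-\beta}$ with a nonnegative, nonzero Schwartz function band-limited to $[-1,1]$. Then $\phi\asymp\br t^{-\beta}$. The wavelet $\psi(t)=e^{4\ii\pi t}\phi(t)$ is analytic, and all its derivatives are $O(\br t^{-\beta})$.

Take $s=\tau=0$, $a=1$ and $\gamma(t)=t+\varphi(\sqrt L\,t)$, where $\varphi\in C_c^\infty(\RR\setminus\{0\})$ is real and nonzero, with $|\varphi''|\le1$. For a tone of frequency $2$, formula~\eqref{fo:transfer} below gives
\[
\Ex{|\varepsilon|^2}\ge\frac{\sigma_X^2}2\Big|\int\phi(t)\Big(\sqrt{\gamma'(t)}\,e^{-4\ii\pi\varphi(\sqrt Lt)}-1\Big)\dd t\Big|^2 .
\]
The real part of the integral is $O(L)-\int\phi(t)\big(1-\cos4\pi\varphi(\sqrt Lt)\big)\dd t$, and the last integral is of order $L^{(\beta-1)/2}$. For small $L$ the error is thus at least $c\sigma_X^2L^{\beta-1}$, which is not $O(L^2)$.

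\section{Conclusions}
The error bound of~\cite{OT,MT} has been improved in three ways:
\begin{enumerate}
\item for regular wavelets, it is replaced by the exact worst-case order for each spectrum, with no moment condition;
\item under the original decay assumption, the limiting exponent is identified, and the exact order is found for $\beta>3$;
\item deformations of any H\"older regularity are covered, by approximations whose order no local rule can improve.
\end{enumerate}
A logarithmic gap remains in Theorem~\ref{th:decay} for $1<\beta\le3$. Our results concern the wavelet coefficients, and their effect on the risk of estimators such as JEFAS is left open.

\section*{Supplementary material: proofs}

\subsection*{A. Reduction and H\"older norms}
Put
\[
\delta=hL,\qquad\Omega=1+\delta,\qquad d=(\delta/\Omega)^\alpha\le1,\qquad\mu(A)=h\,\eta_X(A/h).
\]
Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Set $I_\omega=[\omega-\frac12,\omega+\frac12]$, $m(\omega)=\mu(I_\omega)=\ccS_h(\omega/h)$ and $m^*(R)=\sup_{|\omega|\le R}m(\omega)$. Define
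\[
N=\sup_{j\ge0}4^{-j\alpha}m^*(2^j\Omega)\quad\text{if $\alpha$ is an integer},\qquad N=\sum_{j\ge0}4^{-j\alpha}m^*(2^j\Omega)\quad\text{otherwise}.
\]
Then $N<\infty$, and the right-hand side in Theorem~\ref{th:holder} equals $d^2N$.

Let $F=f-f_n$ if $\delta\le1$, and $F=f-f_0$ if $\delta>1$. By~\eqref{fo:spec} and~\eqref{fo:exact},
\begin{equation}
\label{fo:red}
\Ex{|\cW_Y-\tcW_Y^{(n)}|^2}=\|E\|_\mu^2,\qquad E(\omega)=\sqrt\lambda\,\hat F(\lambda\omega).
\end{equation}
For the tangent approximation, let $b=a\sqrt{\gamma'}$, $g_0(v)=\lambda v$ and $g_1(v)=(\gamma(\tau+hv)-\gamma(\tau))/h$. Undoing the substitution gives, for any $\psi\in L^1$,
\begin{equation}
\label{fo:transfer}
\Ex{|\varepsilon|^2}=\|E\|_\mu^2,\qquad
E(\omega)=\int\psi(v)\Big(b(\tau+hv)e^{-2\ii\pi\omega g_1(v)}-b(\tau)e^{-2\ii\pi\omega g_0(v)}\Big)\dd v .
\end{equation}

We use the norms
\[
\|u\|_{(1)}=\sum_{i=0}^n\|u^{(i)}\|_\infty+[u^{(n)}]_\theta,\qquad \|u\|_{(\Omega)}=\|u(\cdot/\Omega)\|_{(1)}\le\|u\|_{(1)} .
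\]
The following standard facts hold for the first norm. By rescaling, they hold for the second with the same constants.
\begin{itemize}
\item[(H1)] $\|u_1u_2\|\le C\|u_1\|\,\|u_2\|$.
\item[(H2)] If the components of $u$ have norm at most $M$, and $u$ takes its values in a convex set $U$, then $\|\Phi\circ u\|\le C_M\|\Phi\|_{C^{n+1}(U)}$.
\item[(H3)] If $g'\ge1/M$ and $\|g'\|\le M$, then $\|u\circ g^{-1}\|\le C_M\|u\|$.
\end{itemize}
The first two follow from the Leibniz and chain rules. For the third, $g^{-1}$ is Lipschitz and $(u\circ g^{-1})^{(i)}=\big((\frac1{g'}\frac{\mathrm d}{\mathrm dx})^iu\big)\circ g^{-1}$.

\subsection*{B. Two lemmas}
Part (i) of the first lemma is a classical large sieve inequality (see~\cite{DL}), proved here by Gallagher's argument~\cite{Ga}.

\begin{lemma}
\label{le:sieve}
Let $u\in L^2(\RR)$ vanish outside an interval of length $\ell$.

(i) For every finite measure $\tilde\mu$, $\int|\hat u|^2\dd\tilde\mu\le(1+2\pi\ell)\|u\|_2^2\sup_{k\in\mathbb Z}\tilde\mu(I_k)$.

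(ii) $\|\hat u\|_\mu\le C_\ell\|u\|_{(\Omega)}\sqrt N$.
\end{lemma}

\begin{IEEEproof}
(i) We may center the interval at $0$, so that $\|\hat u'\|_2\le\pi\ell\|u\|_2$. Sum the inequalities $\sup_{I_k}|\hat u|^2\le\int_{I_k}(|\hat u|^2+2|\hat u||\hat u'|)$ over $k$, and apply the Cauchy--Schwarz inequality.

(ii) Suppose first that $\alpha$ is an integer, and let $\mathrm d\tilde\mu=(1+|\omega/\Omega|^{2\alpha})^{-1}\mathrm d\mu$. Given $k$, let $j\ge0$ be minimal with $|k|\le2^j\Omega$. If $j\ge2$, then $|\omega|\ge2^{j-2}\Omega$ on $I_k$. So in all cases $\tilde\mu(I_k)\le C4^{-j\alpha}m^*(2^j\Omega)\le CN$. Now apply (i) to $u$ and to $(2\pi\Omega)^{-\alpha}u^{(\alpha)}$, which are both essentially bounded by $\|u\|_{(\Omega)}$, and add.

Suppose next that $\alpha$ is not an integer. The restriction of $\mu$ to $[-R,R]$ gives each $I_k$ a mass at most $m^*(R)$. By (i), the band $|\omega|\le\Omega$ contributes at most $C_\ell\|u\|_\infty^2m^*(\Omega)$ to $\|\hat u\|_\mu^2$. For $j\ge1$, let $t=1/(2^{j+1}\Omega)$ and $u_j=u^{(n)}(\cdot+t)-u^{(n)}$. Then $\|u_j\|_\infty\le\Omega^\alpha t^\theta\|u\|_{(\Omega)}$. On the band $2^{j-1}\Omega<|\omega|\le2^j\Omega$ we have $|e^{2\ii\pi\omega t}-1|\ge1$, hence $|\hat u_j|\ge(2^j\Omega)^n|\hat u|$. By (i) applied to $u_j$, this band contributes at most $C_\ell\|u\|_{(\Omega)}^24^{-j\alpha}m^*(2^j\Omega)$. It remains to sum over $j$.
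\end{IEEEproof}

The second lemma concerns the first-order effects of a modulation and of a warping on the wavelet:
\[
\Lambda_1\varphi=\varphi'\psi,\qquad\Lambda_2\varphi=\tfrac12\varphi'\psi+\varphi\psi' .
\]

\begin{lemma}
\label{le:test}
Let $\Lambda\in\{\Lambda_1,\Lambda_2\}$. There are $c_0>0$ and a compact set $\mathcal K\subset\RR\setminus\{0\}$ with the following property. For each $\omega_0\in\RR$, some real $\varphi\in C^\infty$ supported in $\mathcal K$ satisfies
\[
\|\varphi\|_\infty\le C,\qquad\|\varphi^{(i+1)}\|_\infty\le C\br{\omega_0}^i\ \ (0\le i\le n+1),\qquad|\widehat{\Lambda\varphi}(\omega)|\ge c_0\ \text{ for }|\omega-\omega_0|\le c_0 .
\]
\end{lemma}

\begin{IEEEproof}
Choose a real $\chi\in C_c^\infty(\RR\setminus\{0\})$ with $\int\chi\psi\neq0$. For $|\omega_0|\ge1$ and $\varphi(v)=\chi(v)\sin(2\pi\omega_0v)/(\pi\omega_0)$, we have, uniformly in $\omega$,
\[
\widehat{\varphi'\psi}(\omega)=\widehat{\chi\psi}(\omega-\omega_0)+\widehat{\chi\psi}(\omega+\omega_0)+O(1/|\omega_0|),\qquad\widehat{\varphi\psi'}(\omega)=O(1/|\omega_0|).
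\]
The function $\widehat{\chi\psi}$ is continuous, nonzero at $0$, and vanishes at infinity. This settles the range $|\omega_0|\ge R_0$, for some $R_0$ depending on $\psi$.

For the remaining frequencies, integration by parts gives
\[
\widehat{\Lambda_1\varphi}(\omega)=\int\varphi\,(2\ii\pi\omega\psi-\psi')e^{-2\ii\pi\omega v}\dd v,\qquad
\widehat{\Lambda_2\varphi}(\omega)=\frac12\int\varphi\,(2\ii\pi\omega\psi+\psi')e^{-2\ii\pi\omega v}\dd v .
\]
Neither bracket vanishes identically, since $|\psi|$ would then be constant. So for each $\omega$ there is a real $\varphi\in C_c^\infty(\RR\setminus\{0\})$ for which $\widehat{\Lambda\varphi}$ is bounded away from zero near $\omega$. Cover $[-R_0,R_0]$ by finitely many such neighborhoods, and take $c_0$ small enough.
\end{IEEEproof}

\subsection*{C. Upper bound in Theorem~\ref{th:holder}}
Let $g(x)=L\big(\gamma(\tau+x/L)-\gamma(\tau)\big)/\lambda$. By the definition of $\cD_\alpha$, the functions $a(\tau+\cdot/L)$ and $g'$ have $\|\cdot\|_{(1)}$ norm at most $C$, and $g'$ takes its values in $U=[c_\gamma/C_\gamma,C_\gamma/c_\gamma]$. We have $L\Gamma(\cdot/L)=g^{-1}$ and $\Gamma'(\cdot/L)=(1/g')\circ g^{-1}$. By (H1)--(H3), the functions $\Gamma'(\cdot/L)$ and $P(\cdot/L)$ have norm at most $C$. So does the average $Q(\cdot/L)$, and $Q$ takes its values in $U$.

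Set $\tilde H(x,v)=H(x/L,v)$. Then
\[
\partial_v^l\tilde H(x,v)=P(x/L)\,\Phi_{l,v}\big(Q(x/L)\big),\qquad\Phi_{l,v}(z)=z^l\psi^{(l)}(vz).
\]
For $i,l\le n+1$ and $z\in U$, condition~\eqref{fo:reg} gives $|v^i\psi^{(l+i)}(vz)|\le C\br v^{-\beta}$. Hence $\|\Phi_{l,v}\|_{C^{n+1}(U)}\le C\br v^{-\beta}$, and by (H1) and (H2),
\begin{equation}
\label{fo:H}
\|\partial_v^l\tilde H(\cdot,v)\|_{(1)}\le C\br v^{-\beta},\qquad0\le l\le n+1 .
\end{equation}
Let $(\chi_k)_{k\in\mathbb Z}$ be a smooth partition of unity made of translates of one function, with $\chi_k$ supported in $J_k=[k-1,k+1]$. We claim that
\begin{equation}
\label{fo:piece}
\|\chi_kF\|_{(\Omega)}\le Cd\,\br k^{\alpha-\beta}.
\end{equation}

\textit{(a) The case $\delta\le1$.} Here $F(v)=\delta^\alpha R(v,v)$, where
\[
R(y,v)=\delta^{-\alpha}\Big(\tilde H(\delta y,v)-\sum_{j=0}^n\frac{(\delta y)^j}{j!}\partial_x^j\tilde H(0,v)\Big).
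\]
For $l\le n+1$, the function $y\mapsto\partial_v^lR(y,v)$ vanishes at $0$ together with its first $n$ derivatives. By~\eqref{fo:H}, its $n$th derivative has $\theta$-H\"older constant at most $C\br v^{-\beta}$. Integrating in $y$, we get
\begin{equation}
\label{fo:R}
|\partial_y^i\partial_v^lR(y,v)|\le C|y|^{\alpha-i}\br v^{-\beta},\qquad i\le n,\quad l\le n+1 .
\end{equation}
On $J_k\times J_k$, every derivative of $R$ of total order at most $n$ is therefore bounded, Lipschitz in $v$ and $\theta$-H\"older in $y$, all with constant $C\br k^{\alpha-\beta}$. Restricting to the diagonal gives~\eqref{fo:piece}, since $\delta^\alpha\le2^\alpha d$.

\textit{(b) The case $\delta>1$.} By~\eqref{fo:H}, every derivative of $\tilde H$ of total order at most $n$ is bounded and $\theta$-H\"older on $\RR\times J_k$, with constant $C\br k^{-\beta}$. Moreover
\[
F(w/\Omega)=\tilde H(\delta w/\Omega,w/\Omega)-\tilde H(0,w/\Omega),
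\]
and the slopes $\delta/\Omega$ and $1/\Omega$ are at most $1$. So $\|\chi_kF\|_{(\Omega)}\le C\br k^{-\beta}$, which gives~\eqref{fo:piece} since $d\ge2^{-\alpha}$.

\textit{(c) Summation.} The function $E$ is the Fourier transform of $\sum_k\lambda^{-1/2}(\chi_kF)(\cdot/\lambda)$, and this series converges in $L^1$. Dilation by $\lambda\in[c_\gamma,C_\gamma]$ changes norms and lengths of supports by bounded factors. As $\beta>\alpha+1$, Lemma~\ref{le:sieve}(ii) and~\eqref{fo:piece} yield
\[
\|E\|_\mu\le Cd\sqrt N\sum_k\br k^{\alpha-\beta}\le Cd\sqrt N .
\]

\subsection*{D. Lower bound in Theorem~\ref{th:holder}, and proof of Theorem~\ref{th:main}}
Take $\Lambda=\Lambda_1$ if $L=L_a$, and $\Lambda=\Lambda_2$ otherwise.

\textit{(a) Choice of a direction.} By subdividing a unit interval of nearly maximal mass, we find for each $j\ge0$ a point $\omega_j$ such that
\[
\br{\omega_j}\le3\cdot2^j\Omega,\qquad\mu([\omega_j-c_0,\omega_j+c_0])\ge c\,m^*(2^j\Omega).
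\]
Let $\varphi_j$ be given by Lemma~\ref{le:test} at $\omega_j$. Then $\|\widehat{\Lambda\varphi_j}\|_\mu^2\ge c\,m^*(2^j\Omega)$. Choose a finite set $\mathcal J$, reduced to one element if $\alpha$ is an integer, such that $\sum_{j\in\mathcal J}4^{-j\alpha}m^*(2^j\Omega)\ge N/2$. Consider the lacunary sums
\[
\varphi=\sum_{j\in\mathcal J}\pm2^{-j\alpha}\varphi_j .
\]
The average of $\|\widehat{\Lambda\varphi}\|_\mu^2$ over all signs is $\sum_{j\in\mathcal J}4^{-j\alpha}\|\widehat{\Lambda\varphi_j}\|_\mu^2$. We can thus fix signs for which
\begin{equation}
\label{fo:dir}
\|\widehat{\Lambda\varphi}\|_\mu\ge c\sqrt N .
\end{equation}
For $i\le n+1$, the $i$th derivatives of $\varphi_j(\cdot/\Omega)$ and $\varphi_j'(\cdot/\Omega)$ are bounded by $C2^{ji}$. Hence the derivatives of $\varphi(\cdot/\Omega)$ and $\varphi'(\cdot/\Omega)$ of order $i\le n$ are bounded by $C\sum_j2^{j(i-\alpha)}\le C$. The increments of their $n$th derivatives over a distance $t$ are at most
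\[
C\sum_{j\in\mathcal J}2^{-j\theta}\min(1,2^jt)\le Ct^\theta,
\]
because either $\theta<1$ or $\mathcal J$ has one element. We conclude that
\begin{equation}
\label{fo:phi}
\|\varphi\|_{(\Omega)}+\|\varphi'\|_{(\Omega)}\le C .
\end{equation}

\textit{(b) The deformation.} Let $\zeta=c_1d$, where $c_1$ is a small constant. If $\Lambda=\Lambda_1$, set $\gamma(t)=t$ and $a(\tau+hv)=1+\zeta\varphi'(v)$. If $\Lambda=\Lambda_2$, set $a=1$ and define $\gamma$ by
\[
\gamma^{-1}(\tau+hv)=\tau+hG(v),\qquad G(v)=v+\zeta\varphi(v).
\]
Let $u(v)$ denote $a(\tau+hv)-1$ in the first case and $\gamma'(\tau+hv)-1$ in the second. Thus $u=\zeta\varphi'$ or $u=-(\zeta\varphi'/G')\circ G^{-1}$. By~\eqref{fo:phi} and (H1)--(H3), $\|u\|_{(\Omega)}\le Cc_1d$. Since $d\,\Omega^i\le\delta^i$ for $0\le i\le\alpha$, this implies
\[
\|u^{(i)}\|_\infty\le Cc_1\delta^i\quad(0\le i\le n),\qquad[u^{(n)}]_\theta\le Cc_1\delta^\alpha .
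\]
For $c_1$ small, $(a,\gamma)$ is therefore a $C^\infty$ element of $\cD_\alpha$. It agrees near $\tau$ with the trivial pair $(1,\mathrm{id})$, because $0\notin\mathcal K$. In particular $\lambda=1$ and $f_n=f_0=\psi$.

\textit{(c) Size of the error.} In the first case, $F=\zeta\Lambda\varphi$. In the second, $F(v)=\sqrt{1+\zeta\varphi'(v)}\,\psi(v+\zeta\varphi(v))-\psi(v)$. Taylor's formula gives
\[
\sqrt{1+y}\,\psi(v+z)-\psi(v)=\tfrac12y\psi(v)+z\psi'(v)+y^2r_1+yz\,r_2+z^2r_3,
\]
where the $r_i(v,y,z)$ are smooth on $\RR\times[-\frac12,\frac12]^2$. Substitute $y=\zeta\varphi'(v)$ and $z=\zeta\varphi(v)$. These vanish outside $\mathcal K$, so the first argument of $r_i$ may be replaced by a fixed function in $C_c^\infty(\RR)$ that equals $v$ on $\mathcal K$. Then (H1), (H2) and~\eqref{fo:phi} give $\|F-\zeta\Lambda\varphi\|_{(\Omega)}\le C\zeta^2$, and this difference is supported in $\mathcal K$. In both cases, Lemma~\ref{le:sieve}(ii) and~\eqref{fo:dir} yield
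\[
\|\hat F\|_\mu\ge(c\zeta-C\zeta^2)\sqrt N ,
\]
with $c$ and $C$ independent of $c_1$. Since $\zeta\le c_1$, a small enough $c_1$ makes this at least $\frac12cc_1d\sqrt N$. By~\eqref{fo:red}, this is the required lower bound.

\textit{(d) Local rules.} A local rule gives the same variable $T$ to the pair just constructed and to the trivial pair, for which $Y=X$. Hence
\[
\max\Big(\Ex{|\cW_Y-T|^2},\Ex{|\cW_X-T|^2}\Big)\ge\tfrac14\Ex{|\cW_Y-\cW_X|^2}=\tfrac14\|\hat F\|_\mu^2 .
\]
This completes the proof of Theorem~\ref{th:holder}. Theorem~\ref{th:main} is the case $\alpha=1$, because the smallest $\nu_j\ge|\xi|$ is within a factor $2$ of $L+1/h+|\xi|$.

\subsection*{E. Proof of Proposition~\ref{pr:const}}
(i) Let $p=a/\sqrt{\gamma'}$ and $\tilde\gamma(t)=\gamma(\tau)+\lambda(t-\tau)$. Then
\[
\varepsilon=\big\langle X,\ (p\psi_{s\tau})\circ\gamma^{-1}-p(\tau)\,\psi_{s\tau}\circ\tilde\gamma^{-1}\big\rangle .
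\]
The $L^1$ norm of the test function is at most
\[
\int|p-p(\tau)|\,\gamma'\,|\psi_{s\tau}|+p(\tau)\int\big|\psi_{s\tau}\circ\gamma^{-1}-\psi_{s\tau}\circ\tilde\gamma^{-1}\big| .
\]
In the first integral,
\[
|p(t)-p(\tau)|\gamma'(t)\le\sqrt{\gamma'(t)}\Big(|a(t)-a(\tau)|+p(\tau)\big|\sqrt{\gamma'(t)}-\sqrt\lambda\big|\Big)\le\big(\sqrt{C_\gamma}L_a+p(\tau)L_\gamma\big)|t-\tau| .
\]
For the second, note that the set of $y$ for which $t$ lies between $\gamma^{-1}(y)$ and $\tilde\gamma^{-1}(y)$ has length $|\gamma(t)-\tilde\gamma(t)|\le L_\gamma(t-\tau)^2/2$. By Fubini's theorem, the second integral is at most $\frac12L_\gamma\int(t-\tau)^2|\psi_{s\tau}'(t)|\dd t$. Rescale both integrals and apply~\eqref{fo:spec}.

(ii) Here $L$ is fixed, $\lambda=1$ and $h\to0$. All remainders below are uniform in $(a,\gamma)$. By~\eqref{fo:R}, $|F(v)|\le ChL\br v^{1-\beta}$, so that
\[
h^{-1}|E(h\xi)-E(0)|\le CL\int\br v^{1-\beta}\min(1,h|\xi v|)\dd v .
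\]
The right-hand side is bounded and tends to $0$ for each $\xi$. Dominated convergence gives
\[
h^{-3/2}\,\Ex{|\varepsilon|^2}^{1/2}=\sigma_X\,h^{-1}|E(0)|+o(1).
\]
We have $\Psi\in L^1$, and $b'=a'+\gamma''/2+O(\min(1,h|v|))$ at almost every point $\tau+hv$. By~\eqref{fo:transfer} and Fubini's theorem,
\[
h^{-1}E(0)=\int b'(\tau+hv)\Psi(v)\dd v=\int\big(a'+\tfrac12\gamma''\big)(\tau+hv)\,\Psi(v)\dd v+o(1).
\]
Now $\kappa_\psi$ is the supremum of $|\int u\Psi|$ over real $u$ with $|u|\le1$, which proves the upper bound. This supremum is approached by functions $u\in C_c^\infty$. For such a function, the normalized pair with $a'(\tau+hv)=L_au(v)$ and $\gamma''(\tau+hv)=L_\gamma u(v)$ belongs to $\cD_1$ once $h$ is small. This proves the lower bound.

\subsection*{F. Proof of Theorem~\ref{th:decay}}
Let $\delta_a=hL_a$, $\delta_\gamma=hL_\gamma$ and $w(\omega)=\min(1,\delta+\delta_\gamma|\omega|)$, so that $B(h)=\sup_\omega w(\omega)\sqrt{m(\omega)}$. We first show that $B(h)$ is the worst-case order of $\|E\|_\mu$ for windows with $|\psi|\le\mathbf 1_{[-1,1]}$.

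\textit{(a) Upper bound for measurable windows on $[-1,1]$.} For $0\le t\le1$, let $g_t=(1-t)g_0+tg_1$, so that $c_\gamma\le g_t'\le C_\gamma$. For $u$ bounded and supported in $[-1,1]$, set $T_tu(\omega)=\int u(v)e^{-2\ii\pi\omega g_t(v)}\dd v$. This is the Fourier transform of $(u/g_t')\circ g_t^{-1}$, so Lemma~\ref{le:sieve}(i) gives
\begin{equation}
\label{fo:T}
\int|T_tu|^2\dd\tilde\mu\le C\|u\|_\infty^2\sup_k\tilde\mu(I_k).
\end{equation}
By~\eqref{fo:transfer},
\[
E=T_1\big((b(\tau+h\,\cdot)-b(\tau))\psi\big)+b(\tau)\,(T_1\psi-T_0\psi).
\]
On $[-1,1]$ we have $|b(\tau+hv)-b(\tau)|\le C\min(1,\delta)$. By~\eqref{fo:T}, the first term has norm at most $CB(h)$.

For the second term, split the frequency axis in two. If $I_k$ meets $\{\delta_\gamma|\omega|>1\}$, then $w(k)=1$. So~\eqref{fo:T} bounds the norms of $T_0\psi$ and $T_1\psi$ on this set by $CB(h)$. On the complement, write
\[
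T_1\psi-T_0\psi=-2\ii\pi\omega\int_0^1T_t\big((g_1-g_0)\psi\big)\dd t,\qquad|(g_1-g_0)\psi|\le\delta_\gamma/2 .
\]
The measure $\mathrm d\tilde\mu=\delta_\gamma^2\omega^2\mathbf 1_{\delta_\gamma|\omega|\le1}\dd\mu$ satisfies $\tilde\mu(I_k)\le w(k)^2m(k)$. Minkowski's inequality and~\eqref{fo:T} again give the bound $CB(h)$.

\textit{(b) Lower bound for smooth windows on $[-1,1]$.} Fix a nonzero smooth $\chi$ supported in $[\frac12,1]$, with $0\le\chi\le1$. Then $|\hat\chi|\ge\cos(\pi/4)\int\chi$ on $I_0$. We show that $\|E\|_\mu\ge c\,w(\omega_0)\sqrt{m(\omega_0)}$ can be achieved for each $\omega_0$. If $|\omega_0|<1$, this follows from Theorem~\ref{th:main} with $\psi=\chi$, since $w(\omega_0)\le C\delta/(2+\delta)$.

If $|\omega_0|\ge1$, take $\psi(v)=\chi(v)e^{2\ii\pi\omega_0v}$. Fix a real $\varphi\in C_c^\infty(\RR\setminus\{0\})$ equal to $1$ on $[\frac12,1]$. For a small constant $c_1$, both of the following pairs belong to $\cD_1$.
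\begin{itemize}
\item Take $\gamma(t)=t$ and $a(\tau+hv)=1+\zeta\varphi(v)$, with $\zeta=c_1\min(1,\delta_a)$. Then $E(\omega)=\zeta\hat\chi(\omega-\omega_0)$.
\item Take $a=1$ and $\gamma(\tau+hv)=\tau+h(v+\zeta\varphi(v))$, with $\zeta=c_1\min(\delta_\gamma,1/|\omega_0|)$. Then $E(\omega)=(e^{-2\ii\pi\omega\zeta}-1)\hat\chi(\omega-\omega_0)$.
\end{itemize}
On $I_{\omega_0}$, these give $|E|\ge c\min(1,\delta_a)$ and $|E|\ge c\min(1,\delta_\gamma|\omega_0|)$ respectively. One of the two suffices, because $w(\omega_0)\le\min(1,\delta_a)+2\min(1,\delta_\gamma|\omega_0|)$.

\textit{(c) Dyadic decomposition.} The window $u(2^{-j}\cdot)$ at time scale $h$ produces $2^{j/2}$ times the error of the window $u$ at time scale $2^jh$. Cutting at $|t|=1,2,4,\dots$, any $\psi$ satisfying~\eqref{fo:decay} can be written
\[
\psi=\sum_{j\ge0}2^{-(j-1)\beta}u_j(2^{-j}\cdot),\qquad|u_j|\le\mathbf 1_{[-1,1]},
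\]
with convergence in $L^1$. Part (a) then gives $\mathcal E_\beta^{1/2}\le C\sum_jB_j$. Conversely, if $u$ is smooth and $|u|\le\mathbf 1_{[-1,1]}$, then $2^{-1-j\beta}u(2^{-j}\cdot)$ satisfies~\eqref{fo:decay}. Part (b) gives $\mathcal E_\beta^{1/2}\ge cB_j$.

Finally, $\ccS_{2h}\le2\ccS_h$ implies $B_{j+1}\le2^{3-\beta}B_j$. Thus $\sum_jB_j\le CB_0$ when $\beta>3$. For any $\beta>1$, once $2^jhL\ge1$ the minimum in $B(2^jh)$ equals $1$, and $B_{j+1}\le2^{1-\beta}B_j$. Therefore $\sum_jB_j\le C\ln(2+1/(hL))\sup_jB_j$.

\subsection*{G. Proof of Proposition~\ref{pr:mom}}
The integral in $K_{r,\beta}$ is bounded in $x$. Splitting it at $|t|=x^{-1/2}$ shows that, as $x\to0$, it is $O(x^{(\beta-1)/2})$ for $\beta<3$, $O(x\ln(1/x))$ for $\beta=3$, and $O(x)$ for $\beta>3$. So $K_{r,\beta}<\infty$.

We have $|g_1(v)-g_0(v)|\le hL_\gamma v^2/2$ and $\|t\psi\|_1\le\beta/(\beta-2)$. Hence~\eqref{fo:transfer} gives
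\[
|E(h\xi)|\le\frac{\beta h}{\beta-2}\|b'\|_\infty+b(\tau)K_{r,\beta}\big(h^2L_\gamma|\xi|\big)^r,\qquad\|b'\|_\infty\le\sqrt{C_\gamma}L_a+\frac{C_aL_\gamma}{2\sqrt{c_\gamma}} .
\]
The stated bound follows from Minkowski's inequality in $L^2(\eta_X)$.

For the last assertion, take $h=1$, $L_a=0$, a tone of unit variance and frequency $\xi_0$, and $L_\gamma=x/\xi_0$ with $0<x\le1$. Theorem~\ref{th:decay} gives
\[
\mathcal E_\beta^{1/2}\ge c\sup_{j\ge0}2^{j(1-\beta)}\min(1,4^jx)\ge cx^{r_*}.
\]
A bound of the stated form would give $\mathcal E_\beta^{1/2}\le C(x/\xi_0+x^r)$. Letting $\xi_0\to\infty$ and then $x\to0$ forces $r\le r_*$.

\end{document}
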